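# On the convergence of the K-SVD from an oversized random start

Claude

*Autonomous unpublished manuscript*

## Abstract

Aharon, Elad and Bruckstein showed that a rich enough set of sparse signals determines its overcomplete dictionary, and proposed the K-SVD algorithm for retrieving it. The known recovery guarantees for such alternating schemes assume an initial dictionary that already approximates the true one.

We prove a guarantee for a random start. Let $A$ be an incoherent dictionary with $k$ atoms and a small spectral norm. The training signals are noiseless, with random supports of size $L$ and independent symmetric coefficients of bounded dynamic range. Fix $\gamma\in(0,1]$, and give the K-SVD $k^{1+\gamma}$ random initial atoms and polynomially many signals. With high probability, one unmodified iteration produces a close copy of every atom of $A$. After a single trimming to $k$ atoms by a fourth-moment score, further iterations converge geometrically to $A$. For bounded spectral norm and polynomially small coherence, Gaussian initial atoms suffice for $L$ between a large constant and the order of $(\ln k/\ln\ln k)^2$. Sums of random signals suffice for $L$ between the order of $\ln k$ and a small power of $k$.

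*Keywords:* K-SVD; K-Means; Dictionary learning; Random initialization; Sparse representation; Matching pursuit

## 1. Introduction

Suppose that the columns $b_1,\dots,b_N$ of a matrix $B$ are signals generated as

$$B=AX,\tag{1}$$

where $A\in\mathbb R^{n\times k}$ has $k\ge n$ normalized columns, and each column $x_i$ of $X$ has $L$ non-zeros. Aharon, Elad and Bruckstein [1] asked whether $B$ determines $A$, and how $A$ can be found. They answered the first question by a uniqueness theorem, whose proof is an exhaustive search. For the second they offered the K-SVD [1,2], a generalization of the K-Means that alternates between a pursuit and a sweep of rank-one updates. They supported it by experiments, and noted that it may stop at a local minimum.

This leaves open whether the K-SVD finds the unique dictionary. A random initial atom is almost orthogonal to every true atom, so a perturbation argument cannot begin. The atoms are also coupled, since they compete in the pursuit and each update changes the residuals seen by later ones.

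We show that the K-SVD does find $A$, for an incoherent dictionary and a standard random model of $X$, provided that its first iteration uses $k^{1+\gamma}$ atoms and the surplus is then discarded. The sparsity may be as large as a small power of the dimension. To our knowledge, this is the first exact recovery guarantee for the K-SVD on an overcomplete dictionary that needs no approximation of $A$ at the start.

The mechanism is as follows. The pursuit assigns a random atom only signals whose correlation with it lies far in the tail. In this tail, a slight preference for one true atom greatly increases the number of assigned signals that contain that atom. These signals may still be a small minority, but they determine the leading singular vector. The rank-one update therefore jumps to the true atom in one step.

Section 2 fixes notation and recalls the algorithm, and Section 3 reviews earlier guarantees. Section 4 states the theorem and proves it from three properties of the random start. Section 5 verifies these properties.

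## 2. Prior art—Sparse coding and the K-SVD

### 2.1. Preliminaries

Greek indices refer to the true atoms $a_\alpha$, the indices $j,l$ to learned atoms $d_j$, and $i$ to signals. Unmarked norms are Euclidean or spectral. For unit vectors, $\operatorname{dist}(d,a)=\min_\pm\|d\pm a\|$. Put

$$\mu=\max_{\alpha\ne\beta}|\langle a_\alpha,a_\beta\rangle|,\qquad \rho=\|A\|^2\ge k/n .$$

Gershgorin's theorem gives

$$\big|\|Ax\|^2-\|x\|^2\big|\le\mu\|x\|_0\|x\|^2.\tag{2}$$

For a set $\omega$ of signals, let $B_\omega$ be the corresponding submatrix, and let $N_\beta(\omega)$ count the signals in $\omega$ that contain $a_\beta$. The squared norm of a matrix is at most the product of its largest absolute row and column sums. So if the entries of $X$ are bounded by $\kappa$, then

$$\|B_\omega\|^2\le\kappa^2\rho L\max_\beta N_\beta(\omega).\tag{3}$$

We also need a standard perturbation bound.

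**Lemma 1.** *Let $E=aw^T+H$, where $a,w$ are unit vectors and $\|H\|\le1/4$. Every leading left singular vector $d$ of $E$ satisfies $\operatorname{dist}(d,a)\le2\|Hw\|+3\|H\|^2$.*

**Proof.** Write $Ev=\sigma d$ and $E^Td=\sigma v$, where $\sigma\ge3/4$. The part of $v$ orthogonal to $w$ has norm at most $\|H\|/\sigma$. Hence the part of $d$ orthogonal to $a$ has norm at most $\|Hv\|/\sigma\le\|Hw\|/\sigma+\|H\|^2/\sigma^2$. The distance is at most $\sqrt2$ times this. □

### 2.2. The algorithm

One K-SVD iteration [1, Section 5] has two parts.

First, each signal is coded by $L$ steps of orthogonal matching pursuit (OMP). A step selects the atom with the largest absolute correlation with the residual, and refits all selected coefficients by least squares. Let $c_{ji}$ be the coefficients, $r_i$ the residuals, and $\omega_j$ the set of signals that selected $d_j$.

Second, the atoms are updated in order. Let $E_j$ have the columns $r_i+c_{ji}d_j$ for $i\in\omega_j$. The new atom $d_j'$ and its coefficients form a best rank-one approximation of $E_j$. Before the next atom is treated, the residuals therefore change by

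$$r_i\leftarrow(I-d_j'd_j'^T)(r_i+c_{ji}d_j),\qquad i\in\omega_j.\tag{4}$$

An atom that no signal selected is left unchanged.

## 3. Prior art—Guarantees for retrieving the dictionary

The uniqueness theorem of [1] was extended by Hillar and Sommer [3], and made stable by Garfinkle and Hillar [4]. Efficient recovery was first proved for square dictionaries [5,6]. For overcomplete dictionaries, the methods of [7–9] refine an estimate supplied by a specially designed clustering or spectral procedure, and those of [10,11] decompose a moment tensor. These algorithms tolerate larger $L$ than we do, but they do not explain the behavior of the K-SVD.

Closer to our subject, Schnass [12] studied local optima of the K-SVD criterion near the true dictionary. Ruetz and Schnass [13] proved convergence of the method of optimal directions and of online dictionary learning, when each initial atom already points to one true atom. Pali and Schnass [14] found contraction regions and spurious fixed points for a related scheme. Christie et al. [15] proved convergence of an atom refinement method for orthogonal dictionaries with binary coefficients.

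We borrow several ideas.

- Running one round with too many centers, pruning, and continuing is the plan of Dasgupta and Schulman [16] for Gaussian mixtures.
- Sulam, You and Zhu [17] observed that oversized dictionaries improve recovery, and studied how to distill them.
- Waiting for a Gaussian vector that favors one component is a device from tensor decomposition [10,11].
- The fourth moment is a familiar score for atoms [18].
- Our final, local stage follows the pattern of [8,9,19].

The new part is the analysis of the first iteration, with the actual OMP and the actual sequential updates.

## 4. Retrieval from a random start

Fix $\gamma\in(0,1]$, and put

$$K=\lceil k^{1+\gamma}\rceil,\qquad\Lambda=\rho L\ln k .$$

The initial atoms are $d_j=g_j/\|g_j\|$, where $g_1,\dots,g_K$ are independent and of one of two kinds.

- *Gaussian start.* Each $g_j$ is a standard Gaussian vector.
- *Summed start.* Each $g_j$ is the sum of $M$ signals, drawn from the same source as the training set and independently of it. Here
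$$\epsilon=\gamma/10^4,\qquad\lambda=L^\epsilon,\qquad s=\frac{\ln K}{\ln\lambda},\qquad M=\Big\lceil\frac{ks}{\lambda L^2}\Big\rceil .$$

Run one K-SVD iteration, and then *trim* the dictionary. To do so, scan the atoms in decreasing order of $\sum_i\langle d_j,b_i\rangle^4$. Keep an atom if its absolute correlation with each atom already kept is at most $1/2$, and stop after keeping $k$. Then continue the K-SVD on the same training set.

We assume the following, with a constant $C$ supplied by the theorem.

1. *Support.* The columns of $X$ are independent, with uniformly random supports of size $L\ge C$. The non-zeros are independent copies of a symmetric variable $\xi$, and are independent of the supports. Also $|\xi|\ge1$ and $\kappa=\operatorname{ess\,sup}|\xi|<\infty$. Both $k$ and $L$ are known.
2. *Richness.* $K^3\le N\le K^{10}$. A larger training set can be subsampled.
3. *Incoherence.* $\Lambda^C\le\min\{k,1/\mu\}$.
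4. *Start.* Either the start is Gaussian and $\Lambda^{C\sqrt L}\le k$, or it is summed and $L\ge\max\{C\ln k,\rho^C\}$.

**Theorem 2.** *There is a constant $C$, depending only on $\gamma$ and the law of $\xi$, such that under these assumptions the following hold with probability at least $1-k^{-\gamma/200}$.*

(a) *After the first iteration, every atom of $A$ is within distance $\Lambda^{-20}$ of a learned atom.*

(b) *After the trimming and any number $\ell\ge0$ of further iterations, the learned dictionary equals $A$ up to a signed permutation and an error of at most $\Lambda^{-19-\ell}$ per atom. In each further iteration, OMP finds the true support of every training signal.*

For example, suppose that $\rho$ is bounded and $\mu\le n^{-1/3}$, as for a typical random dictionary with $k=O(n)$. For large $n$, the Gaussian start covers $L$ from $C$ up to a constant times $(\ln k/\ln\ln k)^2$. The summed start covers $C\ln k\le L\le n^{1/(4C)}$. The two ranges overlap.

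*Conventions.* Constants written as $c$ or hidden in $O(\cdot)$ depend on $\gamma$ and the law of $\xi$, but not on $C$. Terms $o(1)$ tend to zero uniformly as $C\to\infty$. For large $C$, any such constant is negligible against $\Lambda$, and any fixed power of $\Lambda$ is negligible against any fixed positive power of $k$ or $1/\mu$.

An event is *overwhelmingly likely* if it fails with probability at most $k^{-100}$. We use fewer than $k^{30}$ such events, and take them all to hold.

**Proof.** The proof has four stages. We find for each true atom an initial atom that favors it, follow that atom through the first sweep, analyze the trimming, and prove local convergence.

*Stage 1: Finding favorable initial atoms*

Put $G=k^{\gamma/100}$. A *code* has $L$ non-zeros, with magnitudes in $[1,\kappa]$, and a *short code* has $L-2$. Let $P_x$ refer to a random code as in Assumption 1, and $P_y$ to a random short code drawn in the same way. For a set $\Omega$ of codes, write

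$$p_\beta(\Omega)=P_x(x\in\Omega,\ x_\beta\ne0).$$

In Section 5 we attach to each initial vector $g$ two sets of codes $V(g),U(g)$ and a set of short codes $R(g)$. They depend only on the randomness used to draw $g$, and have the following properties.

**(P1)** With probability $1-O(1/k)$, the first pursuit satisfies, for all $i,j$,
$$|c_{ji}|\le\Lambda^2/\sqrt k,\qquad\{i:x_i\in V(g_j)\}\subseteq\omega_j\subseteq\{i:x_i\in U(g_j)\},$$
and erasing any two non-zeros of a code in $U(g_j)$ gives a member of $R(g_j)$.

**(P2)** Every short code $y$ satisfies $P(y\in R(g))\le G/K$. For each $\alpha$ there is an event $\mathcal L_\alpha$ concerning $g$, of probability at least $K^{-1+\gamma/10}$, such that the same bound holds given $\mathcal L_\alpha$ whenever $y_\alpha=0$.

**(P3)** Given $\mathcal L_\alpha$, with probability at least $\Lambda^{-2}$ both
$$p_\alpha(V(g))\ge\frac1{kGK}\quad\text{and}\quad\max_\beta p_\beta\big(U(g)\cap\{x_\alpha=0\}\big)\le\Lambda^{-60}p_\alpha(V(g)).$$

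Abbreviate $V(g_j),U(g_j),R(g_j)$ to $V_j,U_j,R_j$. We search only among the first $K_0=\lfloor K^{1-\gamma/20}\rfloor$ atoms, because few residuals have been changed when their turn comes. By (P2), the sum $\sum_{l\le K_0}P_y(R_l)$ has mean at most $G^{-4}$. So, except with probability $1/G$,

$$\sum_{l\le K_0}P_y(R_l)\le G^{-3}.\tag{5}$$

Call $j$ *favorable for $\alpha$* if $g_j$ satisfies $\mathcal L_\alpha$, the inequalities in (P3), and

$$\begin{aligned}P_y(y\in R_j,\ y_\alpha=0)&\le\Lambda^3G/K,\\ \sum_{l<j}P_y(y\in R_j\cap R_l,\ y_\alpha=0)&\le(\Lambda^3G/K)\sum_{l<j}P_y(R_l).\end{aligned}\tag{6}$$

Condition on the earlier initial vectors and on $\mathcal L_\alpha$. By (P2) and Markov's inequality, each line of (6) fails with probability at most $\Lambda^{-3}$. Hence, whatever the earlier vectors are, $j$ is favorable with probability at least $\Lambda^{-3}K^{-1+\gamma/10}$. The probability that no $j\le K_0$ is favorable for $\alpha$ is therefore at most $e^{-G}$. We may assume that every $\alpha$ has such an index.

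Fix $\alpha$ and a favorable $j\le K_0$, and put $p=p_\alpha(V_j)$. From a code with $x_\beta\ne0$, erase the entry $\beta$ and one more entry. The second entry is $\alpha$ if it is still present, and otherwise the first remaining one. The result has $y_\alpha=0$.

Each short support comes from at most $k$ supports in this way. For $\beta\ne\alpha$, at most one of these contains $\alpha$. Since $\binom k{L-2}/\binom kL\le2L^2/k^2$, property (P1) and inequalities (5) and (6) give

$$\max_{\beta\ne\alpha}p_\beta(U_j\cap\{x_\alpha\ne0\})\le\frac{2L^2\Lambda^3G}{k^2K}\le\Lambda^{-60}p,$$

$$\sum_{l<j}\max_\beta p_\beta(U_j\cap U_l)\le\frac{2L^2\Lambda^3}{kG^2K}\le\Lambda^{-60}p .$$

The sets $V_j$, $U_j$ and $U_j\cap U_l$ are independent of the training set. For each such set $\Omega$, it is overwhelmingly likely by Chernoff's bound that the number of training codes in $\Omega$ containing $\beta$ lies between $Np_\beta(\Omega)/2-O(\ln k)$ and $2Np_\beta(\Omega)+O(\ln k)$. Richness gives $Np\ge KG$, so the logarithmic terms are negligible even after summing over $l$. Writing $N_*=N_\alpha(\omega_j)$ and using (P1) and (P3), we obtain $N_*\ge Np/3$ and

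$$\max_{\beta\ne\alpha}N_\beta(\omega_j)\le\Lambda^{-59}N_*,\qquad\sum_{l<j}\max_\beta N_\beta(\omega_j\cap\omega_l)\le\Lambda^{-59}N_* .\tag{7}$$

*Stage 2: The first sweep*

We assume nothing about the outcomes $d_l'$ of the earlier updates. By (4), updating atom $l$ increases $\|r_i-b_i\|$ by at most $|c_{li}|+|\langle d_l',b_i\rangle|$, and only if $i\in\omega_l$. Initially $\|r_i-b_i\|\le\sum_l|c_{li}|$. Thus column $i$ of $E_j$ differs from $b_i$ by at most

$$\frac{2L\Lambda^2}{\sqrt k}+\sum_{l<j:\ i\in\omega_l}|\langle d_l',b_i\rangle| .$$

The sum has at most $L$ terms. Squaring and adding over $i$ gives

$$\|E_j-B_{\omega_j}\|_F^2\le\frac{8L^2\Lambda^4}{k}|\omega_j|+2L\sum_{l<j}\|B_{\omega_j\cap\omega_l}\|^2 .$$

By (7), $|\omega_j|\le N_*(1+k\Lambda^{-59})\le2k\Lambda^{-59}N_*$. Together with (3) and (7), this bounds the right side by $17\Lambda^{-53}N_*$.

Let $X_\alpha$ be row $\alpha$ of $X$, restricted to $\omega_j$. Then $\|X_\alpha\|^2\ge N_*$. Applying (3) with this row removed gives

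$$\|B_{\omega_j}-a_\alpha X_\alpha\|^2\le\kappa^2\Lambda^{-58}N_* .$$

Hence $\|E_j-a_\alpha X_\alpha\|\le\Lambda^{-26}\|X_\alpha\|$. Lemma 1 yields $\operatorname{dist}(d_j',a_\alpha)\le\Lambda^{-20}$, which proves (a).

*Stage 3: Trimming*

For a unit vector $d$, put $f=A^Td$, so that $\|f\|^2\le\rho$. By symmetry of the coefficients,

$$\mathbb E\langle d,b\rangle^4=\frac Lk\,\mathbb E\xi^4\,\|f\|_4^4+\frac{3L(L-1)}{k(k-1)}(\mathbb E\xi^2)^2\sum_{\alpha\ne\beta}f_\alpha^2f_\beta^2 .$$

The empirical mean of $b_i^{\otimes4}$ has mean squared Frobenius error $O(L^4/N)$. Except with probability $O(k^{-1/2})$, its error is at most $L^2k^{-5/4}$. In that case, for all unit vectors $d$,

$$\Big|\frac{k}{NL\,\mathbb E\xi^4}\sum_i\langle d,b_i\rangle^4-\|f\|_4^4\Big|\le\Lambda^{-40}.\tag{8}$$

At most $\Lambda^{43}$ entries of $f$ have square above $\Lambda^{-42}$. By (2), their squares add up to at most $1+\Lambda^{43}\mu$. The other entries contribute at most $\Lambda^{-41}$ to $\|f\|_4^4$. Therefore

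$$\|f\|_4^4\le\|f\|_\infty^2+\Lambda^{-40}.\tag{9}$$

Each atom found in Stage 2 has $\|f\|_4^4\ge1-2\Lambda^{-40}$. By (8) and (9), every atom scanned no later than the last of these has $\|f\|_\infty^2\ge1-5\Lambda^{-40}$, and so lies within $\Lambda^{-19}$ of a true atom. Two such atoms have absolute correlation above $1/2$ exactly when they are near the same true atom. The trimming therefore keeps exactly one copy of each.

*Stage 4: Convergence*

Now let $X_\alpha$ be the row of all non-zero coefficients of $a_\alpha$. By the Chernoff and Hoeffding bounds, the following are overwhelmingly likely:

- each atom occurs in at least $NL/(2k)$ signals;
- each pair of atoms occurs in at most $2NL^2/k^2$ signals;
- $|\sum_ix_{\alpha i}x_{\beta i}|=O\big((L/k)\sqrt{N\ln k}\big)$ for $\alpha\ne\beta$.

The rest of the argument is deterministic, so it applies to every iteration. Adjust order and signs so that $\|d_\beta-a_\beta\|\le\delta\le\Lambda^{-19}$ for all $\beta$. We show that one iteration replaces $\delta$ by $\delta/\Lambda$.

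The learned dictionary $D$ has coherence at most $\mu'=\mu+2\delta$, and $\|b_i-Dx_i\|\le\kappa L\delta$. Suppose that OMP has selected a proper subset $T$ of the true support $S$. The projection of any unselected atom on the selected ones has norm at most $2\sqrt L\mu'$. Its correlation with the residual is therefore $x_{\beta i}+O(L^2\mu')$ if its index $\beta$ is in $S\setminus T$, and $O(L^2\mu')$ otherwise. Thus OMP selects exactly $S$, and ends with $\|r_i\|\le\kappa L\delta$.

We proceed through the sweep by induction, assuming that all current atoms are within $\delta$ of the true ones. As long as $\|r_i\|\le5\kappa L\delta$, inequality (2) for $D$ gives $\|c_i-x_i\|\le12\kappa L\delta$, so all coefficients are at most $2\kappa$ in magnitude. By (4), an update then increases $\|r_i\|$ by at most $4\kappa\delta$. Each signal takes part in $L$ updates, so these bounds persist.

When atom $\alpha$ is reached, write $E_\alpha=a_\alpha X_\alpha+H$. The columns of $H$ are $h_i=r_i+c_{\alpha i}d_\alpha-x_{\alpha i}a_\alpha$, and so $\|H\|=O(L\delta)\|X_\alpha\|$. They can also be written as

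$$h_i=\sum_{\beta\ne\alpha}\Big[(x_{\beta i}-c_{\beta i})a_\beta+x_{\beta i}(a_\beta-d_\beta)+(c_{\beta i}-x_{\beta i})(a_\beta-d_\beta)\Big].$$

Consider the three corresponding parts of $\sum_ix_{\alpha i}h_i/\|X_\alpha\|^2$. By the bounds on occurrences, the first equals $Af$ with $\|f\|_\infty=O(L^2\delta/k)$, so its norm is $O(L^2\delta\sqrt{\rho/k})$. The second has norm $O(\delta k\sqrt{\ln k/N})$, and the third $O(L^2\delta^2)$. Lemma 1 now gives

$$\operatorname{dist}(d_\alpha',a_\alpha)=O\Big(L^2\sqrt{\rho\ln k/k}+L^2\delta\Big)\,\delta\le\delta/\Lambda .$$

This completes the induction and proves (b). The failure probabilities add up to $O(1/G)\le k^{-\gamma/200}$. □

## 5. The two random starts

It remains to verify (P1)–(P3).

### 5.1. Three common tools

The first tool says that, far from the solution, OMP acts almost like a threshold.

**Lemma 3.** *Suppose that the atoms $d_j$ have coherence at most $\nu\le1/(2L)$, and that $|\langle d_j,b\rangle|\le\chi$ for all $j$. Then the OMP coefficients of $b$ are at most $2\chi$ in magnitude.*

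*Suppose also that numbers $\phi_j$ and $\psi>0$ satisfy*
$$\big|\psi|\langle d_j,b\rangle|-\phi_j\big|+2\psi L\nu\chi\le h/2\quad\text{for all }j,$$
*that at least $L$ of the $\phi_j$ reach $u-h$, and that at most $L$ reach $u+h$. Then OMP selects every $j$ with $\phi_j\ge u+2h$, and none with $\phi_j<u-2h$.*

**Proof.** The coefficient bound follows from diagonal dominance of the Gram matrix. It implies that the correlation of an unselected atom with the residual stays within $2L\nu\chi$ of $\langle d_j,b\rangle$. So each step selects a score $\phi_j$ within $h$ of the largest remaining one, and hence at least $u-2h$. If a score of at least $u+2h$ were never selected, $L+1$ scores would reach $u+h$. □

Next, let $S$ be a uniformly random subset, of a fixed size at most $L$, of a set with at least $k-1$ elements. For a fixed set $T$ and $\zeta\ge1$, expanding $\prod_{\beta\in T}(1+(\zeta-1)1_{\beta\in S})$ gives

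$$\mathbb E\,\zeta^{|S\cap T|}\le\exp\big(\zeta|T|L/(k-1)\big).\tag{10}$$

Finally, fix $\alpha$. Let $\hat x$ be drawn like a code, but with $L-1$ non-zeros and a support avoiding $\alpha$. Let $\xi$ be an independent coefficient. Given $x_\alpha\ne0$, a random code has the law of $\xi e_\alpha+\hat x$. For $\beta\ne\alpha$, counting supports gives

$$p_\beta(\Omega\cap\{x_\alpha=0\})=\frac Lk\,P\big(\hat x_\beta=0,\ \xi e_\beta+\hat x\in\Omega\big).\tag{11}$$

### 5.2. The Gaussian start

For a standard normal $Z$ and $v\ge1$, we use $ce^{-v^2/2}/v\le P(|Z|\ge v)\le e^{-v^2/2}$. Put

$$u=\sqrt{2\ln K},\qquad\eta=\gamma u/100,\qquad h=\eta/(\kappa\sqrt L).$$

Assumption 4 gives $e^{uh/2}\ge\Lambda^{100}$. Define

$$\begin{aligned}V(g)&=\{x:|\langle g,Ax\rangle|\ge(u+3h)\|x\|\},\\U(g)&=\{x:|\langle g,Ax\rangle|\ge(u-3h)\|x\|\},\\R(g)&=\{y:|\langle g,Ay\rangle|\ge u(1-8\kappa/\sqrt L)\|Ay\|\}.\end{aligned}$$

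*Verification of (P1).* For a training signal $b$, take $\phi_j=|\langle g_j,b\rangle|/\|b\|$ and $\psi=\sqrt n/\|b\|$. For some $\nu=O(\sqrt{\ln k/n})$, it is overwhelmingly likely that the coherence is at most $\nu$, that $\chi=\nu\|b\|$ is a valid bound, and that $|\|g_j\|/\sqrt n-1|\le\nu$. The error in Lemma 3 is then $O(L\ln k/\sqrt n)\le h/2$, and $2\chi\le\Lambda^2/\sqrt k$.

The $\phi_j$ are independent absolute normals. The expected number reaching $u-h$ is at least $ce^{uh/2}/u\ge\Lambda^{99}$. The probability that $L$ of them reach $u+h$ is at most $e^{-uhL}\le k^{-100}$. Both counting hypotheses are thus overwhelmingly likely, and Lemma 3 and (2) give the inclusions.

Except with probability $1/k$, all $|\langle g_j,a_\beta\rangle|$ are at most $3u$. Erasing two entries then changes $\langle g_j,Ax\rangle$ by at most $6u\kappa\le6u\kappa\|x\|/\sqrt L$. With (2), this gives the statement about $R$.

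*Verification of (P2).* Put $t=\langle g,a_\alpha\rangle$, $t_1=(1-\gamma/8)u$, and $\mathcal L_\alpha=\{t_1\le t\le u\}$. This event has probability at least $ce^{-t_1^2/2}/u\ge K^{-1+\gamma/10}$.

The variable $\langle g,Ay\rangle/\|Ay\|$ is standard normal. Given $t\in[t_1,u]$, and if $y_\alpha=0$, it is normal with variance at most $1$ and mean $O(uL\mu)$. In both cases $y\in R(g)$ has probability at most $K^{-1+18\kappa/\sqrt L}\le G/K$.

*Verification of (P3).* Resample the component of $g$ along $a_\alpha$, obtaining a standard Gaussian vector $\tilde g$ independent of $t$. Let $t_0=(1-\gamma/4)u$. Except with probability $k^{-\gamma/8}$,

$$\max_\beta|\langle\tilde g,a_\beta\rangle|\le t_0 .\tag{12}$$

On this event and $\mathcal L_\alpha$, replacing $g$ by $\tilde g$ changes $\langle g,A\hat x\rangle$ by at most $2u\kappa L\mu\le\eta$. The same holds for every code avoiding $\alpha$.

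For $0\le\tau\le u$, define

$$v_\tau=\frac{u\sqrt{\xi^2+\|\hat x\|^2}-\tau|\xi|}{\|\hat x\|},\qquad w_\tau=\mathbb E\,e^{-v_\tau^2/2},$$

$$W_\tau=P_{\xi,\hat x}\big(|\langle\tilde g,A\hat x\rangle|\ge v_\tau\|\hat x\|\big).$$

Set $\tau_+=t_1-4\eta$ and $\tau_-=t_0+4\eta$. Every code satisfies $h\|x\|\le\eta$, and $|\xi|\ge1$. So if the event defining $W_{\tau_+}$ holds and $\xi$ has the sign of $\langle\tilde g,A\hat x\rangle$, then $\xi e_\alpha+\hat x\in V(g)$. Conversely, by (12), a code $\xi e_\beta+\hat x\in U(g)$ with $\beta\ne\alpha$ satisfies the event defining $W_{\tau_-}$. Using (11), we get

$$p_\alpha(V(g))\ge\frac L{2k}W_{\tau_+},\qquad\max_\beta p_\beta\big(U(g)\cap\{x_\alpha=0\}\big)\le\frac LkW_{\tau_-}.\tag{13}$$

Note that $|v_\tau-u|\le2u\kappa/\sqrt L$, and that $v_{\tau_-}\ge v_{\tau_+}+h$ because $\tau_+-\tau_-\ge\eta$. Hence

$$w_{\tau_+}\ge K^{-1-5\kappa/\sqrt L},\qquad w_{\tau_-}\le e^{-uh/2}w_{\tau_+}\le\Lambda^{-100}w_{\tau_+}.\tag{14}$$

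By (2), replacing $\|\hat x\|$ by $\|A\hat x\|$ changes the squared thresholds by $O(1)$. Therefore $cw_\tau/u\le\mathbb EW_\tau=O(w_\tau)$.

To bound $W_{\tau_+}$ from below we estimate its second moment. For standard normals with correlation $r$, Markov's inequality applied to $e^{vZ+v'Z'}$ gives

$$P(|Z|\ge v,\ |Z'|\ge v')\le4\exp\big(-v^2/2-v'^2/2+|r|vv'\big).$$

Take two independent copies of $(\xi,\hat x)$, and let $J$ be the number of indices common to the two supports. Then $|r|\le2\kappa^2J/L+2L\mu$, and $J$ is independent of the two values of $v_\tau$. As $K^{8\kappa^2/L}\le\sqrt k$, inequality (10) yields

$$\mathbb EW_\tau^2=O(w_\tau^2)\,\mathbb E\,k^{J/2}=O(w_\tau^2).$$

By the Paley–Zygmund inequality, $W_{\tau_+}\ge cw_{\tau_+}/u$ with probability at least $c/u^2\ge c/\Lambda$. By Markov's inequality, $W_{\tau_-}=O(\Lambda^3w_{\tau_-})$ except with probability $\Lambda^{-3}$. These two bounds and (12) hold together with probability at least $\Lambda^{-2}$. Then (13) and (14) give (P3). □

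### 5.3. The summed start

Write $g=Az$, where $z=x_1'+\dots+x_M'$ is the sum of the underlying codes. Let $m_\beta$ count the summands containing $\beta$, and let $m(T)=\sum_{\beta\in T}m_\beta$. Put

$$\theta=\gamma\epsilon/1000,\qquad q=ML^2/k\in[s/\lambda,\,2s/\lambda],\qquad\sigma=\frac{\epsilon s}{1+\epsilon}.$$

Thus $\lambda^s=(\lambda L)^\sigma=K$. Since $C\le L\le k^{1/C}$, we have $\sigma\ge C/2$ and $s=o(\ln k)$. In particular, both $e^{O(s)}$ and $\lambda$ are $K^{o(1)}$, and $s\le L/C$.

Call an entry *large* if its magnitude is at least $\kappa\sqrt{1-\theta}$. A coefficient is large with a fixed positive probability.

Apply (10) to each summand, with $\zeta=\lambda$ or $\zeta=\lambda L$. For $|T|\le L$, Markov's inequality gives

$$P(m(T)\ge v)\le e^{3s}\lambda^{-v},\qquad P(m_\beta\ge v)\le e^{3s}(\lambda L)^{-v}.\tag{15}$$

If $\alpha\notin T$ and $\beta\ne\alpha$, these bounds also hold given the $\alpha$-th entries of all the summands. Define

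$$\begin{aligned}V(g)&=\{x:|\langle z,x\rangle|\ge\kappa^2(1+6\theta)s\},\\U(g)&=\{x:m(\operatorname{supp}x)\ge(1-6\theta)s\},\\R(g)&=\{y:m(\operatorname{supp}y)\ge(1-9\epsilon)s\}.\end{aligned}$$

*Verification of (P1).* Fix a code $x$, and let $f=(A^TA-I)x$. Then $\|f\|_\infty\le\kappa L\mu$ and $\|f\|^2=O(\rho L)$. The difference

$$\langle g,Ax\rangle-\langle z,x\rangle=\sum_l\langle x_l',f\rangle$$

has independent centered terms bounded by $\kappa^2L^2\mu$, and variance $O(\rho s/\lambda)$. Since $\rho\le L^{1/C}$, the ratio $s\lambda/\rho$ exceeds any fixed multiple of $\ln k$. By Bernstein's inequality, it is overwhelmingly likely that the difference is at most $\theta s$ in magnitude. With (15), this gives $|\langle g,Ax\rangle|=O(s)$. The same bound holds for the partial sums of $g$.

For $j\ne l$, both $\langle g_j,g_l\rangle$ and the cross terms of $\|g_j\|^2$ are now sums of $M$ conditionally symmetric increments, each overwhelmingly likely to be $O(s)$. Truncation and Azuma's inequality bound these sums by $O(s\sqrt{M\ln k})$. For the diagonal terms we use (2) and Hoeffding's inequality. We obtain

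$$\|g_j\|^2=(1+o(1))ML\,\mathbb E\xi^2,\qquad\nu=o(1/L),\qquad\chi=O\big(s/\sqrt{ML}\big)=O\big(\Lambda/\sqrt k\big).$$

The error condition of Lemma 3 therefore holds for $b=Ax$, with

$$\phi_j=|\langle z_j,x\rangle|/\kappa^2,\qquad\psi=\sqrt{ML\,\mathbb E\xi^2}/\kappa^2,\qquad u=s,\qquad h=3\theta s.$$

Each score $\phi_j$ is at most the corresponding $m(\operatorname{supp}x)$. By (15), the probability that $L$ scores reach $u+h$ is at most $K^{-2\theta L}\le k^{-100}$.

For the other counting hypothesis, $L\ge C\ln k$ makes it overwhelmingly likely that a training code $x$ has at least $cL$ large entries. Let $v=\lfloor(1-\theta)s\rfloor$. Consider the event that exactly $v$ summands meet $\operatorname{supp}x$, each at a single index, where both entries are large and of equal sign. Its probability is at least

$$\binom Mv\Big(\frac{cL^2}k\Big)^v\Big(1-\frac{L^2}k\Big)^M\ge\Big(\frac{cq}v\Big)^ve^{-2q}\ge K^{-1+\theta-o(1)}.$$

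On this event $\phi_j\ge(1-\theta)v\ge u-h$. It is overwhelmingly likely that this happens for at least $L$ indices $j$, so Lemma 3 gives the inclusions.

By (15), except with probability $1/k$ all multiplicities $m_\beta$ of all the initial vectors are at most $4\sigma\le4\epsilon s$. This gives the statement about $R$.

*Verification of (P2).* Let $t_1=\lfloor(1-\gamma/8)\sigma\rfloor$. Let $\mathcal L_\alpha$ be the event that exactly $t_1$ summands contain $\alpha$, each with a large positive entry. Its probability is at least

$$\binom M{t_1}(cL/k)^{t_1}(1-L/k)^M\ge(\lambda L)^{-t_1}e^{-O(s)}\ge K^{-1+\gamma/10}.$$

By (15), both probabilities of $y\in R(g)$ in (P2) are at most $K^{-1+10\epsilon}\le G/K$.

*Verification of (P3).* Condition on $\mathcal L_\alpha$, and put $t_0=(1-\gamma/4)\sigma$. By (15) and Markov's inequality, with probability $1-o(1)$,

$$\max_{\beta\ne\alpha}m_\beta\le t_0,\qquad P_{\hat x}\big(m(\operatorname{supp}\hat x)\ge(1-6\theta)s-t_0\big)\le\lambda^{t_0}K^{-1+7\theta}.$$

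Then (11) gives

$$\max_\beta p_\beta\big(U(g)\cap\{x_\alpha=0\}\big)\le\frac Lk\lambda^{t_0}K^{-1+7\theta}.\tag{16}$$

Let $T$ be the set of indices $\beta\ne\alpha$ with $m_\beta=1$ and $z_\beta$ large. Since $ML/k=q/L=o(1)$, we have $\mathbb E|T|\ge cML$. Also $|T|\le ML$ always. After reducing $c$, it follows that $|T|\ge cML$ with probability at least $c$. Assume that this holds too.

Put $v=\lceil(1+8\theta)s\rceil-t_1\le L/2$. Consider codes whose support contains $\alpha$, exactly $v$ indices of $T$, and no other index of $\operatorname{supp}z$. Require the entries at these $v+1$ indices to be large and to have the signs of $z$. Such a code satisfies $\langle z,x\rangle\ge\kappa^2(1-\theta)(t_1+v)$, and so belongs to $V(g)$. Hence

$$p_\alpha(V(g))\ge\frac{cL}k\binom{L-1}v\Big(\frac{cML}k\Big)^v\Big(1-\frac{2ML}k\Big)^L\ge\frac Lk\lambda^{-v}e^{-O(s)}\ge\frac Lk\lambda^{t_1}K^{-1-9\theta}.\tag{17}$$

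This is at least $1/(kGK)$. Finally, $t_1-t_0\ge\gamma\epsilon s/10=100\theta s$. The ratio of the bounds (16) and (17) is therefore at most $K^{-84\theta}\le\Lambda^{-60}$, which proves (P3). □

## 6. Conclusions

For incoherent dictionaries and the random sparse model above, the K-SVD needs no approximate solution to begin with. One iteration on a slightly oversized random dictionary locates all the atoms, and after one trimming the algorithm converges to the true factorization. The proof relies on the full rank-one update, which lets an atom move to an almost orthogonal direction in a single step.

The result has limits. The constant $C$ is large, so the theorem does not cover the small experiments of [1,2]. The signals are noiseless, and the trimming rule is an addition to the original algorithm. We have not analyzed a start with exactly $k$ atoms, or one in which each atom is a single training signal. Whether the replacement heuristics of [2] ensure convergence from such starts is a natural next question.
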